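# From Higher-Order Reinforcement Learning to Lévy Processes: Which Memories Converge in Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning rules in games average past payoffs into scores and past responses into strategies. With a single exponential average, they converge in every potential game. Deeper aggregation, as in the second-order Q-learning of Hasanbeig and Pavel (2018), is meant to make better use of the past, but it has not been known which averages keep this guarantee. We answer this question for general memory kernels with finite mean age. A rule converges in every finite potential game if and only if an explicit ratio of its transfer functions is the characteristic exponent of a Lévy process and satisfies a non-resonance condition. When the ratio is not such an exponent, we construct an identical-interest game in which play circulates forever, robustly to changes in the payoffs and the initial history. In particular, exponential averages can always be combined in parallel, whereas two of them in series on the payoffs, or on the responses, destroy the guarantee.

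## 1. Introduction

Potential games (Monderer and Shapley, 1996) are used to design multi-agent systems because simple learning rules settle down in them. This is known for smooth fictitious play (Hofbauer and Sandholm, 2002), for exponentially discounted Reinforcement Learning (RL) (Coucheney et al., 2015), and for actor–critic learning on two time scales (Leslie and Collins, 2006). In the associated continuous-time dynamics, memory is an exponential average.

Laraki and Mertikopoulos (2013) showed that aggregating payoffs more than once removes weakly dominated strategies. Hasanbeig and Pavel (2018) brought this idea to potential games. Their Second-Order Q-Learning (SOQL) averages payoffs twice and responses once, and they analyze it under restrictions on how players explore. Their proposal raises a general question: how may players aggregate the past without losing convergence in potential games?

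Work on higher-order learning gives partial answers. Passivity yields sufficient conditions in monotone games (Gao and Pavel, 2021). Counterclockwise dissipativity (Angeli, 2006) yields sufficient conditions for dynamic extensions of potential games (Martins et al., 2024). Recent papers study anticipatory payoffs (Jeng and Martins, 2026) and the stabilization limits of higher-order replicator dynamics (Abdelraouf et al., 2026). The converse theorem of Mabrok and Shamma (2016) defeats a non-passive rule with a game that has dynamics of its own. To our knowledge, no necessary and sufficient condition is known for static potential games.

Let $g$ be the weights on past payoffs and $k$ the weights on past responses. The contributions of this paper are as follows.

- We prove that learning converges in every finite potential game exactly when
$$\psi(\omega)=-i\omega\,\overline{\hat k(\omega)}\,/\,\hat g(\omega)$$
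is a non-resonant Lévy exponent (Theorem 14). Standard Q-learning corresponds to Brownian motion with drift, and fictitious play to a compound Poisson process. Double aggregation gives $|\psi|\asymp|\omega|^3$ at high frequencies, which no Lévy process allows.
- The positive half lets every player have its own memory and choice map (Theorem 5). It extends, in time average, to simultaneous play with noisy bandit feedback and a small constant step size (Corollary 6).
- The negative half uses ordinary finite games with two actions per player and a common payoff. When $\psi$ is not a Lévy exponent, convergence fails on an open set of games and histories (Theorem 12).
- We make the criterion explicit for belief memories, score memories and networks of exponential averages, and we find the exact repair of double aggregation (Section 5).

Two classical ideas are used. The convexity argument in Lemma 4 is the one behind the multipliers of Zames and Falb (1968). The link between a maximum principle and Lévy generators in Lemma 7 goes back to Courrège (1965).

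## 2. Background

A finite game has players $i\in\mathcal I$, action sets $\mathcal A^i$, utilities $u^i$ and mixed strategies $x^i\in\mathcal X^i$. Functions of action profiles are extended to mixed profiles by expectation. Player $i$'s payoff vector is $U^i(x)=(u^i(\beta,x^{-i}))_{\beta\in\mathcal A^i}$.

We write $(g*v)(t)=\int v(t-r)\,g(dr)$ and $\hat g(\omega)=\int e^{-i\omega r}g(dr)$. Constants $C$ may change from line to line.

### 2.1 Potential Games

**Definition 1 (Potential Game).** A game has potential $\Phi$ if every unilateral change of action changes the deviator's utility and $\Phi$ by the same amount.

Along any Lipschitz path of mixed profiles we then have
$$\sum_i\int_0^T U^i(x)\cdot\dot x^i\,dt=\Phi(x(T))-\Phi(x(0)).\tag{1}$$

### 2.2 Learning in Games

All players learn simultaneously. For $t\ge0$,
$$v^i=U^i(x),\qquad Q^i=g^i*v^i,\qquad y^i=\sigma^i(Q^i),\qquad x^i=k^i*y^i.\tag{2}$$
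Here $v^i$ is the payoff stream, $Q^i$ the score, $y^i$ the response and $x^i$ the strategy. A *history* specifies bounded measurable $v^i(t)$ and measurable $y^i(t)\in\mathcal X^i$ for $t<0$.

*Aggregation:* With $g^i$ exponential and $k^i=\delta_0$, (2) is the Q-learning dynamics. With $g^i=\delta_0$ and $k^i$ exponential, it is smooth fictitious play. We allow the following memories.

**Assumption 1.** Each of $g$ and $k$ is a probability measure on $[0,\infty)$ with finite mean and with $0$ in its support. Each is a multiple of $\delta_0$ plus a density of bounded variation. At most one of them has an atom.

Thus $h=g*k$ has a bounded density, and its support contains arbitrarily small positive numbers. Its tail $\bar h(t)=h((t,\infty))$ is integrable on $[0,\infty)$.

*Choice Map:* The next assumption covers the logit map, every smooth best response with a strongly convex penalty, and their mixtures with uniform exploration.

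**Assumption 2.** The map $\sigma^i:\mathbb R^{\mathcal A^i}\to\mathcal X^i$ is $\ell$-Lipschitz and is the gradient of a convex function $S^i$.

Both assumptions hold throughout. Since $h$ is bounded, Picard iteration gives a unique solution of (2) for each history. Convolving a bounded function with a density of bounded variation gives a Lipschitz function, so $x$ is Lipschitz on $[0,\infty)$. The rest points are the perturbed equilibria
$$\mathcal E=\{x:\ x^i=\sigma^i(U^i(x))\text{ for all }i\}.$$
For the logit map with temperature $\tau$, these are $\tau\max_i\log|\mathcal A^i|$-Nash equilibria.

### 2.3 Lévy Exponents

**Definition 2 (Lévy Exponent).** A Lévy exponent is a function
$$\psi(\omega)=-i\zeta\omega+\tfrac12\kappa\omega^2+\int\big(1-e^{i\omega r}+i\omega r\mathbf 1_{|r|\le1}\big)\,\Pi(dr),\tag{3}$$
where $\zeta\in\mathbb R$, $\kappa\ge0$, and $\Pi$ is a nonnegative measure on $\mathbb R\setminus\{0\}$ with $\int\min(1,r^2)\,\Pi(dr)<\infty$.

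We use the following standard facts (Berg and Forst, 1975; Sato, 1999).

- The functions $e^{-\psi}$ are exactly the infinitely divisible characteristic functions, and each $\psi$ has a Lévy process $Z$ with $\mathbb E e^{i\omega Z_s}=e^{-s\psi(\omega)}$.
- Lévy exponents form a convex cone, closed under pointwise limits that are continuous at $0$.
- $\psi(\omega)/\omega^2\to\kappa/2$ as $|\omega|\to\infty$.
- The triple $(\zeta,\kappa,\Pi)$ is unique. Hence (3) with a signed $\Pi$ is a Lévy exponent only if $\Pi\ge0$.

## 3. Learning with Lévy Memories

In this section we define the class of good memories and prove that it guarantees convergence.

**Definition 3 (Lévy Pair).** The pair $(g,k)$ is a Lévy pair if

- **(L1)** some Lévy exponent $\psi$ satisfies $\psi(\omega)\hat g(\omega)=-i\omega\,\overline{\hat k(\omega)}$ for all real $\omega$;
- **(L2)** $\operatorname{Re}\psi(\omega)>0$ whenever $\omega\hat k(\omega)\ne0$.

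The function $\hat g$ is the boundary value of a nonzero bounded analytic function on a half-plane. Its real zeros therefore form a null set, and $\psi$ is unique. The non-resonance condition (L2) can fail only when $\kappa=0$ and $\Pi$ is carried by a lattice.

### 3.1 Convergence Analysis

Consider one player. For a compactly supported Lipschitz payoff stream $v$ on $\mathbb R$, put $y=\sigma(g*v)$ and define the *work*
$$W(v)=-\int\dot v\cdot(k*y)\,dt=-\int f\cdot y\,dt,\qquad f(t)=\int\dot v(t+r)\,k(dr).\tag{4}$$
After an integration by parts, this is the player's term in (1). Under (L1), let $\nu$ be the finite measure $\min(1,r^2)\Pi(dr)+\kappa\mathbf 1_{[0,1]}(r)\,dr$.

**Lemma 4.** Under (L1),
$$W(v)\ge\frac1{2\ell}\iint|y(t+r)-y(t)|^2\,dt\,\nu(dr).$$

**Proof:** Let $q=g*v$ and $P_sq(t)=\mathbb E\,q(t+Z_s)$. By (L1), $\hat f=-\psi\hat q$. Comparing Fourier transforms gives $P_sq-q=\int_0^sP_{s'}f\,ds'$. Hence $(P_sq-q)/s\to f$ in $L^1$ as $s\downarrow0$.

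A convex function with an $\ell$-Lipschitz gradient satisfies
$$S(q')-S(q)-\sigma(q)\cdot(q'-q)\ge\frac{1}{2\ell}|\sigma(q')-\sigma(q)|^2.$$
Apply this to $q(t)$ and $q(t+Z_s)$ and integrate over $t$. The terms in $S$ cancel because $S(q)-S(0)$ is integrable. With $\Delta(r)=\int|y(t+r)-y(t)|^2dt$, taking expectations gives
$$-\int y\cdot\frac{P_sq-q}{s}\,dt\ge\frac{\mathbb E\,\Delta(Z_s)}{2\ell s}.$$
The left side tends to $W(v)$.

Since $y-\sigma(0)\in L^2$, Plancherel's theorem gives $\Delta(r)=\int(1-\cos\omega r)\,M(d\omega)$ for a finite measure $M\ge0$. So $\mathbb E\,\Delta(Z_s)=\int(1-\operatorname{Re}e^{-s\psi})\,dM$. By Fatou's lemma,
$$\liminf_{s\downarrow0}\frac{\mathbb E\,\Delta(Z_s)}s\ge\int\operatorname{Re}\psi\,dM\ge\int\Delta\,d\nu,$$
where the last step uses $\operatorname{Re}\psi(\omega)\ge\int(1-\cos\omega r)\,\nu(dr)$. $\square$

**Theorem 5.** Consider a finite potential game in which every $(g^i,k^i)$ is a Lévy pair. Fix $\varepsilon>0$ and a bound on the history. Then the total time during which $\operatorname{dist}(x(t),\mathcal E)>\varepsilon$ is bounded uniformly over solutions of (2). In particular, $\operatorname{dist}(x(t),\mathcal E)\to0$, and $x(t)$ converges if $\mathcal E$ is finite.

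**Proof:** We first bound the total dissipation. Let $\tilde v^i$ equal $v^i$ on $[0,\infty)$, vanish on $(-\infty,-1]$, and be affine in between. Put $\tilde y^i=\sigma^i(g^i*\tilde v^i)$ and $\tilde x^i=k^i*\tilde y^i$. Only the history has changed, so $|x^i(t)-\tilde x^i(t)|\le C\bar h^i(t)$ for $t\ge0$.

Let $v^i_T$ equal $\tilde v^i$ up to time $T$ and then go affinely to zero in unit time. Since $\dot v^i$ is bounded and $\bar h^i$ is integrable,
$$W(v_T^i)=-\int_0^T\dot v^i\cdot\tilde x^i\,dt+O(1)=\int_0^Tv^i\cdot\dot x^i\,dt+O(1),$$
uniformly in $T$ and in the solution. By (1), $\sum_iW(v_T^i)$ is bounded. Lemma 4 and Fatou's lemma now give
$$\int_{\mathbb R}\Gamma\,dt\le C_1,\qquad\Gamma(t)=\sum_i\int|\tilde y^i(t+r)-\tilde y^i(t)|^2\,\nu^i(dr).\tag{5}$$

We claim that, for some $L$, the conditions $t\ge L$ and $\int_{t-L}^{t+L}\Gamma\le1/L$ imply $\operatorname{dist}(x(t),\mathcal E)\le\varepsilon$. Otherwise, take a violating solution and time $t_L$ for each integer $L$. The functions $\tilde y(t_L+\cdot)$ are equi-Lipschitz, so a subsequence converges locally uniformly to some $y_\infty$. Every $r\in\operatorname{supp}\nu^i$ is a period of $y^i_\infty$, and $\nu^i\ne0$ by (L2).

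If $y^i_\infty$ is not constant, its periods form a lattice $P\mathbb Z$. Then $\kappa^i=0$ and $\Pi^i$ is carried by $P\mathbb Z$, so $\operatorname{Re}\psi^i(2\pi n/P)=0$ for all integers $n$. By (L2), $\hat k^i(2\pi n/P)=0$ for $n\ne0$. In every case, therefore, $k^i*y^i_\infty$ is a constant $\bar x^i$.

It follows that $x(t_L+\cdot)\to\bar x$ locally uniformly. Hence $y^i_\infty\equiv\sigma^i(U^i(\bar x))$ and $\bar x\in\mathcal E$, a contradiction. This proves the claim.

By (5) and Markov's inequality, the set of times with $\operatorname{dist}(x(t),\mathcal E)>\varepsilon$ has measure at most $L+2L^2C_1$. The remaining statements follow because $x$ is Lipschitz. $\square$

### 3.2 Payoff-Based Implementation

Suppose that each $g^i$ has no atom, and that all responses, including those in the history, give every action probability at least $\xi>0$. Fix a step size $\eta$.

At each time $n\eta$, the players independently draw $\alpha^i\sim x^i(n\eta)$. Player $i$ observes only a bounded reward $r^i$ whose conditional mean is $u^i(\alpha)$. On $[n\eta,(n+1)\eta)$ it replaces $v^i$ in (2) by the estimate $\tilde u^i=r^ie_{\alpha^i}/x^i_{\alpha^i}(n\eta)$.

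**Corollary 6.** Under the hypotheses of Theorem 5, this process satisfies
$$\lim_{\eta\to0}\ \limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\operatorname{dist}(x(t),\mathcal E)\,dt=0.$$

**Proof:** The estimates are uniformly bounded. Start an exact solution $x'$ from the history at a grid time $t_0$. The error $g^i*((\tilde u^i-U^i(x))\mathbf 1_{\ge t_0})$ equals $O(\eta)$ plus a weighted sum of bounded martingale differences. The weights are $O(\eta)$ and sum to at most one, so this error is $O(\sqrt\eta)$ in $L^2$.

Gronwall's inequality gives $\mathbb E|x-x'|\le C_L\sqrt\eta$ on $[t_0,t_0+L]$. By Theorem 5, the average expected distance to $\mathcal E$ on this window is at most $\varepsilon+C_\varepsilon/L+C_L\sqrt\eta$. Divide time into such windows, and let $\eta\to0$, $L\to\infty$ and $\varepsilon\to0$ in that order. $\square$

## 4. Learning with Other Memories

We now show that every other memory fails. If (L1) is violated, some payoff stream makes a learner do negative work, that is, lower the potential. We build a game in which two groups of players move around a loop. On each side of the loop they generate this stream for a third group, which gives back the potential that they gain.

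Players have actions $\pm1$ and use the logit map. After rescaling payoffs, the temperature is $1$. We identify a strategy with its mean action, and a payoff vector with half the payoff difference. The rule becomes the scalar operator
$$\mathcal Rv=k*\tanh(g*v),$$
and $W$ now denotes (4) with $\sigma=\tanh$.

The operator $\mathcal R$ is odd, causal and monotone. On inputs bounded by $B+1$, with $m=\cosh^{-2}(B+1)$, the following hold.

- **(R1)** The outputs are equi-Lipschitz.
- **(R2)** $\mathcal Rv-\mathcal Rv'\le h*(v-v')_+-m\,h*(v-v')_-$. In particular, $|\mathcal Rv-\mathcal Rv'|\le h*|v-v'|$.
- **(R3)** If uniformly bounded $v_n$ tend to $0$ in $L^1_{\rm loc}(-\infty,0]$, then $h*(|v_n|\mathbf 1_{<0})\to0$ uniformly on $[0,\infty)$.

These follow from bounded variation, the mean value theorem, and the boundedness and integrability of $h$, respectively.

### 4.1 Negative Work

**Lemma 7.** If (L1) fails, then $\inf_vW(v)=-\infty$.

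**Proof:** Suppose that $W$ is bounded below. Let $v$ be a real trigonometric polynomial of period $P$, let $q=g*v$ be nonconstant, and let $f$ be as in (4). Cut $v$ off outside $n$ periods with unit ramps. Since $\bar h$ is integrable, the resulting work is $-n\int_0^Pf\tanh q\,dt+O(1)$. Hence $\int_0^Pf\tanh q\,dt\le0$.

Apply this to $M(v-\lambda)$, divide by $M$ and let $M\to\infty$. Since $\int_0^Pf=0$, we obtain $\int_0^Pf\mathbf 1_{q>\lambda}\le0$. Letting $\lambda\uparrow\max q$ gives a maximum principle:
$$f(0)\le0\quad\text{if $0$ is the only maximizer of $q$ modulo $P$.}\tag{6}$$

Define $\psi=-i\omega\overline{\hat k}/\hat g$ on the open set $\Omega=\{\hat g\ne0\}$, whose complement is null. For almost every $\omega_0>0$ we have $\omega_0\mathbb Z\subset\Omega$. Take finitely many $\xi_j\in\omega_0\mathbb Z$ and complex $c_j$ with $\sum c_j=0$. The function
$$q(t)=-\Big|\sum_jc_je^{i\xi_jt}\Big|^2-\varepsilon(1-\cos\omega_0t)$$
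equals $g*v$ for a real trigonometric polynomial $v$. The Fourier coefficients of $f$ are those of $q$ multiplied by $-\psi$. Applying (6) and letting $\varepsilon\downarrow0$ gives
$$\sum_{j,l}c_j\bar c_l\,\psi(\xi_j-\xi_l)\le0.$$
Also $\psi(0)=0$ and $\psi(-\omega)=\overline{\psi(\omega)}$. By Schoenberg's theorem (Berg and Forst, 1975), these three properties make $e^{-s\psi}$ positive definite on $\omega_0\mathbb Z$ for every $s>0$.

In particular, $|e^{-s\psi}|\le1$ on $\Omega$. For $\varphi\in C_c(\mathbb R)$, the integral $\iint e^{-s\psi(\xi-\xi')}\varphi(\xi)\overline{\varphi(\xi')}\,d\xi\,d\xi'$ has a bounded, almost everywhere continuous integrand. It is a limit of Riemann sums on these lattices, so it is nonnegative.

By Bochner's theorem for bounded measurable functions, $e^{-s\psi}$ agrees almost everywhere with the Fourier transform $\chi_s$ of a finite positive measure. By continuity they agree on $\Omega$, so $\chi_s$ is a characteristic function. Since $\chi_1=\chi_{1/n}^n$, there is a Lévy exponent $\tilde\psi$ with $\chi_{1/n}=e^{-\tilde\psi/n}$. On $\Omega$ we get $\psi=\lim_n n(1-\chi_{1/n})=\tilde\psi$. Thus (L1) holds. $\square$

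### 4.2 Game Formulation

Assume that (L1) fails. Let $d(z)=(1+z)/2$, and let $b\in(0,1)$ solve $b=\tanh d(b)$. Then $d>\operatorname{artanh}$ on $[0,b)$.

**Lemma 8.** The equation $z^0=\mathcal R(\mathbf 1_{[-1,\infty)}d(z^0))$ has a unique bounded solution. It vanishes up to time $-1$ and then increases strictly to $b$. Its inverse $\theta$ is locally Lipschitz on $(0,b)$.

**Proof:** The right side is a $\tfrac12$-contraction in the supremum norm. Its iterates from $0$ are nondecreasing in time and lie in $[0,b]$. The same holds for $z^0$, and its limit must be $b$.

Applying (R2) to the input and its time shifts gives $\dot z^0\ge\frac m2(h(\cdot+1)+h*\dot z^0)$ almost everywhere. Hence $\dot z^0(t)\ge(m/2)^jh^{*j}(t+1)$ for every $j$. For $j\ge2$ the convolution power $h^{*j}$ is continuous. The set $\bigcup_{j\ge2}\{h^{*j}>0\}$ is open, is closed under addition and accumulates at $0$, so it is $(0,\infty)$. Thus $\dot z^0$ has a positive lower bound on each compact subset of $(-1,\infty)$. $\square$

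*Driving payoff:* Put $a=z^0(0)$. For small $\delta>0$ define
$$d_\delta(z)=\begin{cases}\operatorname{artanh}(\max\{z,-b\})+\delta,&z\le0,\\ d(z),&z\ge\delta,\end{cases}$$
and let $d_\delta$ be affine on $[0,\delta]$. Concavity of $d_\delta-\operatorname{artanh}$ on $[0,\delta]$ shows that, for small $\delta$,
$$d_\delta(z)\ge\operatorname{artanh}(\max\{z,-b\})+\delta\qquad(z\le a).\tag{7}$$
A group with this payoff creeps from $-b$ to $0$ and then accelerates. The slow phase will erase the errors of earlier phases.

Let $D(z)=z/2+z^2/4$, and let $D_\delta$ be the primitive of $d_\delta$ that equals $D$ on $[\delta,1]$. We also allow $\delta=0$, in which case $d_0$ jumps at $0$. Set
$$\gamma=D(b)-D_0(-b)=\int_0^b\big(d(z)-\operatorname{artanh}z\big)\,dz>0.$$

*Returning the potential:* By Lemma 7 and a time shift, some $v$ supported in $(1,\infty)$ has $W(v)<-\gamma$. The function $v\circ\theta$ is Lipschitz with compact support in $(a,b)$. The work is continuous under uniform convergence of equi-Lipschitz inputs with a common compact support. So, by mollifying $v\circ\theta$ and then scaling it down, we obtain $\varphi\in C_c^\infty((a,b))$ with
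$$W(\varphi\circ z^0)=-\gamma.$$
Put $p^0=\mathcal R(\varphi\circ z^0)$.

*Potential:* Choose $c\in(a,b)$ to the right of $\operatorname{supp}\varphi$. Let $\chi$ be smooth, equal to $0$ on a neighborhood of $[-1,a]$ and equal to $1$ on $[c,1]$. On the part of the cube $[-1,1]^3$ where $w<-c$, define
$$\begin{aligned}F_\delta(z,w,p)={}&D_\delta(z)+(1-\chi(z))D(-w)+\chi(z)\big(D_\delta(w)+\gamma\big)\\&+\varphi(z)p-\int_0^z\varphi'(s)\,p^0(\theta(s))\,ds.\end{aligned}\tag{8}$$
For $z\le a$ this equals $D_\delta(z)+D(-w)$. For $z>c$ the last term equals $W(\varphi\circ z^0)=-\gamma$, so $F_\delta=D(z)+D_\delta(w)$.

These two expressions match under the quarter turn $\Theta(z,w,p)=(w,-z,p)$. Hence (8) extends to a $\Theta$-invariant $C^1$ function on $\{\max(|z|,|w|)>c\}$. Fix $c_*\in(c,b)$. Multiply by a smooth $\Theta$-invariant cutoff that is supported in this set and equals $1$ where $\max(|z|,|w|)\ge c_*$. This defines $F_\delta\in C^1([-1,1]^3)$ for $\delta>0$.

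The partial derivatives of $F_\delta$ are bounded by some $B\ge1$ independent of $\delta$, and
$$\nabla F_\delta=(d(z),\,d_\delta(w),\,0)\qquad\text{when }z>c_*,\ w\le a.\tag{9}$$

The reference motion is
$$X^0=(z^0,-b,p^0),\qquad V^0=\big(\mathbf 1_{[-1,\infty)}d(z^0),\,-d(b),\,\varphi(z^0)\big).$$
It satisfies $X^0=\mathcal RV^0$ coordinatewise. Differentiating (8) and using the definition of $\gamma$ gives $V^0(t)=\nabla F_0(X^0(t))$ for $t\ge0$.

### 4.3 Non-Convergence Analysis

We use the maximum norm on $\mathbb R^3$. A *$\delta$-path* consists of a measurable $V$ on $\mathbb R$ with $|V|\le B$, and a continuous $X=(z,w,p)$ from $[0,\infty)$ to the cube, such that
$$V=\nabla F_\delta(X),\qquad|X-\mathcal RV|\le\delta^2\qquad\text{on }[0,\infty).$$
Forward time shifts and $\Theta$ preserve $\delta$-paths. We measure the distance of a past from the reference past by
$$\Lambda(V,t)=\int_0^\infty e^{-s}\,|V(t-s)-V^0(-s)|\,ds.$$
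The next two lemmas control the slow phase.

**Lemma 9.** There are a constant $C$ and a function $\varpi$, with $\varpi(\eta)\to0$ as $\eta\to0$, that have the following property. Let $\lambda\in\{-b,0\}$, $\varepsilon\ge0$ and $|v|\le B+1$. Let $w$ be continuous, and suppose that on $[0,T]$
$$w\le\mathcal Rv+\varepsilon,\qquad v\le\operatorname{artanh}(\max\{w,\lambda\})+\varepsilon,\qquad h*\big((v-\operatorname{artanh}\lambda)_+\mathbf 1_{<0}\big)\le\eta.$$
Then $w(t)\le\lambda+\varpi(\eta)+C\varepsilon(1+t)$ at every $t\in[0,T]$ where the right side is less than $b$.

**Proof:** By taking limits we may assume $\varepsilon>0$. The convolution in the third hypothesis is at most $r(t)=\min\{\eta,(B+2)\bar h(t)\}$. Choose $s_0>0$ with $\bar h(s_0)\ge\frac12$, and put
$$e(t)=r(t_+)+2\varepsilon,\qquad\beta(t)=\lambda+\frac4{ms_0}\int_{-s_0}^{\max\{t,-s_0\}}e(s)\,ds.$$
Since $\bar h$ is integrable, $r(0)+\int_0^\infty r\to0$ as $\eta\to0$. So $\beta$ is bounded by an expression of the asserted form.

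Suppose that $t$ is the first time in $[0,T]$ with $w(t)\ge\beta(t)$, and that $\beta(t)<b$. The hypotheses and (R2) give $w(t)\le\mathcal R(\operatorname{artanh}\beta)(t)+e(t)$.

Now compare $\operatorname{artanh}\beta$ with the constant input $\operatorname{artanh}\beta(t)$. Since $\beta$ is nondecreasing and $e$ is nonincreasing, (R2) gives
$$\mathcal R(\operatorname{artanh}\beta)(t)\le\beta(t)-\tfrac m2\big(\beta(t)-\beta(t-s_0)\big)\le\beta(t)-2e(t).$$
Hence $w(t)<\beta(t)$, a contradiction. $\square$

**Lemma 10.** Let $\delta_n\to0$, $L_n\to\infty$, $|v_n|\le B$ and $w_n(0)\to0$. Suppose that $v_n=d_{\delta_n}(w_n)$ and $|w_n-\mathcal Rv_n|\le\delta_n^2$ on $[-L_n,0]$. Assume that either

1. $w_n\le0$ on $[-L_n,0]$, or
2. $(w_n)_-\to0$ locally uniformly on $(-\infty,0]$.

Then, on $(-\infty,0]$, $w_n\to0$ locally uniformly and $v_n\to0$ in $L^1_{\rm loc}$.

**Proof:** By (R1) we may pass to a subsequence along which $w_n\to w$ locally uniformly. In the first case $(v_n)_+\to0$ locally uniformly, and in the second $(v_n)_-\to0$. If $w(t)=0$, then $\mathcal Rv_n(t)\to0$, and (R2) gives $(h*|v_n|)(t)\to0$.

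Near a point where $w\ne0$, the functions $|v_n|$ are eventually bounded away from zero. So $w(t)=0$ implies $w(t-r)=0$ for all $r\in\operatorname{supp}h$. Since $w(0)=0$ and $r>0$ can be arbitrarily small, $w\equiv0$.

Therefore $(h*|v_n|)(t)\to0$ for all $t\le0$. The second claim follows from
$$\int_{-L}^0h*|v_n|\ \ge\ h([0,\varepsilon])\int_{-L}^{-\varepsilon}|v_n|,$$
because $h([0,\varepsilon])>0$ for every $\varepsilon>0$. $\square$

**Proposition 11.** There is $\rho>0$ such that the following holds for all small $\delta>0$. Every $\delta$-path with $\Lambda(V,0)\le\rho$ has a time $t'\ge1$ at which
$$w(t')=a,\qquad z(t')>c_*,\qquad\Lambda(\Theta V,t')\le\rho.$$

**Proof:** *Step 1: tracking.* Fix $T\ge1$ with $z^0(T)>c_*$. On $\{z>a/2,\ w<-c_*\}$, the field $\nabla F_0$ is Lipschitz and $|\nabla F_\delta-\nabla F_0|\le C\delta$. While $X$ stays in this set, (R2) and (R3) give
$$|X-X^0|(t)\le o(1)+C\int_0^t|X-X^0|\,ds,$$
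where $o(1)\to0$ as $(\rho,\delta)\to0$, uniformly over paths.

By Gronwall's inequality, $X$ stays in the set on $[0,T]$, and both $X-X^0$ and $V-V^0$ are $o(1)$ there. Hence
$$\eta:=\sup_{t\ge T}\,h*\big(|V-V^0|\mathbf 1_{<T}\big)(t)=o(1).$$

*Step 2: a long wait.* Let $t'$ be the first time after $T$ with $w=a$. Between $T$ and $t'$, (9) applies as long as $z>c_*$. Since $d$ is $\frac12$-Lipschitz, (R2) then gives $|z-z^0|\le2(\delta^2+\eta)$. For small $\rho$ and $\delta$, it follows that $z>c_*$ on all of $[T,t']$.

The time $t'$ is finite when $\delta<m$. Otherwise, by (7), $\lambda=\liminf_{t\to\infty}w(t)$ would satisfy
$$\lambda\ge\tanh\big(\operatorname{artanh}(\max\{\lambda,-b\})+\delta\big)-\delta^2\ge\lambda+m\delta-\delta^2>\lambda.$$

Let $s\in(T,t')$ be the first zero of $w$ after $T$. Fix $\rho$ so small that also $\varpi(\eta)\le b/2$ for all small $\delta$. Lemma 9 on $[T,s]$, with $\lambda=-b$ and $\varepsilon=\delta$, gives
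$$s-T\ge\frac{b}{2C\delta}-1.\tag{10}$$

*Step 3: forgetting.* With $\rho$ fixed, take any sequence of such paths with $\delta\to0$. It suffices to show that $\Lambda(\Theta V,t')\to0$ along it.

By (10) and the first case of Lemma 10, $w(s+\cdot)\to0$ locally uniformly and $V_w(s+\cdot)\to0$ in $L^1_{\rm loc}$ on $(-\infty,0]$. On $[s,t']$, (R2) and (7) give
$$-w\le\mathcal R(-V_w)+\delta^2\le\mathcal R(\delta-V_w),\qquad\delta-V_w\le\operatorname{artanh}(\max\{-w,0\}).$$
Lemma 9 with $\lambda=\varepsilon=0$, together with (R3), yields $w\ge-o(1)$ on $[s,t']$.

Let $s'$ be the last time before $t'$ with $w=\delta$. The second case of Lemma 10 gives $V_w(s'+\cdot)\to0$ in $L^1_{\rm loc}(-\infty,0]$. On $[s',t']$ we have $V_w=d(w)$. The contraction estimate of Step 2 therefore gives
$$\sup_{0\le t\le t'-s'}|w(s'+t)-z^0(t-1)|\to0.$$
Since $w(t')=a=z^0(0)$, Lemma 8 implies $t'-s'\to1$. Hence $V_w(t'+\cdot)\to V^0_z$ in $L^1_{\rm loc}(-\infty,0]$.

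Finally, $t'-T\to\infty$ and $V_p=0$ on $[T,t']$. Every limit point of $z(t'+\cdot)$ is a bounded solution of $z=\mathcal R(d(z))$ on $(-\infty,0]$, so it equals $b$ by contraction. Thus $\Theta V=(V_w,-V_z,V_p)$, shifted by $t'$, tends to $V^0$ in $L^1_{\rm loc}(-\infty,0]$. $\square$

**Theorem 12.** If (L1) fails, there is a finite identical-interest game, with two actions per player, and a history from which
$$\limsup_{t\to\infty}\operatorname{dist}(x(t),\mathcal E)>0$$
and $x(t)$ does not converge. The same holds for all payoffs and histories that are sufficiently close to these in the supremum norm.

**Proof:** Fix $\rho$ and $\delta$ as in Proposition 11, with $\delta^2<\tanh d(a)-a$. Take three groups of $n$ players. Let $\bar\alpha\in[-1,1]^3$ list the average actions of the groups, and give everyone the payoff $nF_\delta(\bar\alpha)$.

At a mixed profile let $X=\mathbb E\bar\alpha$. The half payoff difference of a player in group $l$ is the expected average of $\partial_lF_\delta$ over a segment of length $2/n$ through $\bar\alpha$. Now $\mathbb E|\bar\alpha-X|^2\le3/n$, and $\nabla F_\delta$ is uniformly continuous. For large $n$, this half difference is therefore within $\delta^2/2$ of $\partial_lF_\delta(X)$ at every mixed profile. It stays within $\delta^2$ if payoffs are perturbed by at most $\delta^2/2$.

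Give each player in group $l$ a payoff history within $\delta^2$ of $V^0_l$, and a response history within $\delta^2$ of $\tanh(g*V_l^0)$. Define $V=V^0$ for $t<0$ and $V=\nabla F_\delta(X)$ for $t\ge0$. Each such player's strategy is then within $\delta^2$ of $\mathcal RV_l$. So $(X,V)$ is a $\delta$-path with $\Lambda(V,0)=0$.

Applying Proposition 11 repeatedly gives times $t_j\to\infty$ at which $\Theta^jX(t_j)$ has first coordinate $a$ and second coordinate below $-c_*$. Hence $X$ does not converge. At time $t_j$, one group has mean strategy $\pm a$. By (9), its logit responses to the current payoffs are within $\delta^2$ of $\pm\tanh d(a)$. This keeps $x(t_j)$ a fixed distance from $\mathcal E$. $\square$

The third group's memory enters only through Lemma 7, the definition of $p^0$, and Step 1. The first two groups could therefore be standard Q-learners, and they would still circulate forever.

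It remains to treat the resonant case.

**Proposition 13.** If (L1) holds and (L2) fails, then (2) has a nonconstant periodic solution in some two-player game with common payoff $J\alpha^1\alpha^2$.

**Proof:** Take $\omega_0>0$ with $\operatorname{Re}\psi(\omega_0)=0$ and $\hat k(\omega_0)\ne0$, and put $P=2\pi/\omega_0$. Then $\kappa=0$ and $\Pi$ is carried by $P\mathbb Z$. So $\psi(n\omega_0)=-i\zeta'n\omega_0$ for some real $\zeta'$, and (L1) gives
$$\overline{\hat k(n\omega_0)}=\zeta'\hat g(n\omega_0)\qquad(n\ne0).$$
Hence $\zeta'\hat g(\omega_0)\ne0$. Letting $n\to\infty$ gives $k(\{0\})=\zeta'g(\{0\})$, so neither measure has an atom.

Let $H$ be the Hilbert space of real functions that are square integrable over a period and satisfy $v(t+P/2)=-v(t)$. On $H$, the operator $Gv=g*v$ is compact, and convolution with $k$ equals $\zeta'G^*$. For $M>|\hat g(\omega_0)|^{-2}$, consider
$$\tfrac12\|v\|^2-M\int_0^P\log\cosh(Gv)\,dt.$$
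This functional is coercive and weakly lower semicontinuous. It is negative at small multiples of $\cos\omega_0t$, so it has a nonzero minimizer. The minimizer satisfies $v=MG^*\tanh(Gv)=J\mathcal Rv$ with $J=M/\zeta'$. Then $x^1=x^2=\mathcal Rv$ is the required solution. $\square$

**Theorem 14.** For a pair $(g,k)$ satisfying Assumption 1 and used by all players, the following are equivalent.

1. $(g,k)$ is a Lévy pair.
2. In every finite potential game, with any choice maps satisfying Assumption 2, every solution of (2) approaches $\mathcal E$.
3. In every identical-interest game with two actions per player, with logit choice at a given temperature, every solution approaches $\mathcal E$.

**Proof:** Theorem 5 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. Theorem 12 and Proposition 13 give $3\Rightarrow1$. In the game of Proposition 13, the set $\mathcal E$ is finite by analyticity, so a nonconstant periodic solution cannot approach it. $\square$

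## 5. Case Study

We now evaluate the criterion for specific rules. Call a rule *safe* if it has the equivalent properties of Theorem 14.

### 5.1 Belief Memory and Score Memory

**Corollary 15.** Weighted fictitious play, $(g,k)=(\delta_0,k)$, is safe if and only if the density of $k$ is nonincreasing.

**Proof:** Take the right-continuous density, and let $\Pi=-dk$ on $(0,\infty)$. This is a finite signed measure. Integration by parts gives $\psi(\omega)=\int(1-e^{i\omega r})\,\Pi(dr)$. So (L1) holds exactly when $\Pi\ge0$. In that case $\operatorname{Re}\psi(\omega)=0$ forces $\psi(\omega)=0$, which is (L2). $\square$

**Corollary 16.** Score-based learning, $(g,k)=(g,\delta_0)$, is safe if and only if
$$\frac1{\hat g(\omega)}=1+\frac\kappa2\,i\omega+\int_0^\infty(1-e^{-i\omega r})\,n(r)\,dr\tag{11}$$
for some $\kappa>0$ and some nonincreasing $n\ge0$ with $\int\min(1,r)\,n(r)\,dr<\infty$.

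**Proof:** Multiplying (11) by $-i\omega$ gives
$$\psi=-i\omega+\tfrac12\kappa\omega^2+\int_{r<0}(1-e^{i\omega r}+i\omega r)\,\Pi(dr),\qquad\Pi((-\infty,-r))=n(r)\ \text{ a.e.}$$
This proves sufficiency.

Conversely, assume (L1). Bounded variation gives $|\hat g|\le C/|\omega|$, so $\kappa>0$. Take a smooth $v$ that is positive on $(0,1)$ and zero elsewhere. Then $q=g*v$ is nonnegative, positive on $(0,1)$, and zero on $(-\infty,0]$.

By (L1), the generator of $Z$ maps $q$ to $\dot v$. At $t<0$ this reads $\int q(t+r)\,\Pi(dr)=0$, so $Z$ has no positive jumps and $\mathbb EZ_1^+<\infty$. Since $\psi(\omega)=-i\omega+o(\omega)$ at $0$, we have $Z_s/s\to1$ in probability. The law of large numbers forces $\mathbb EZ_1=1$. Hence $\psi$ has the displayed form. $\square$

In the time domain, (11) says
$$\tfrac\kappa2\,\dot Q(t)=v(t)-Q(t)+\int_0^\infty\big(Q(t-r)-Q(t)\big)\,n(r)\,dr.$$
So the only safe score memories are first-order Q-learning together with a pull toward past scores whose weight does not increase with age.

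### 5.2 Parallel and Serial Aggregation

Write $s=i\omega$, $E^+_\vartheta=-s/(\vartheta-s)$ and $E^-_\mu=s/(s+\mu)$. The last two are the exponents of compound Poisson processes with positive and negative exponential jumps. Direct calculation gives
$$-sE^-_\mu=-s+\mu E^-_\mu,\qquad sE^+_\vartheta=s+\vartheta E^+_\vartheta,\qquad E^+_\vartheta E^-_\mu=\frac{\vartheta E^+_\vartheta+\mu E^-_\mu}{\vartheta+\mu}.\tag{12}$$
Hence the product of any member of $\{-s,E^+_\vartheta\}$ with any member of $\{1,s,E^-_\mu\}$ is a Lévy exponent. Except for $-s\cdot1$, each product has positive real part when $\omega\ne0$.

**Corollary 17.** If $g$ and $k$ are mixtures of exponential densities and $\delta_0$, then the rule is safe. This includes the power-law weights proportional to $(1+t)^{-\beta}$ with $\beta>2$.

**Proof:** The function $-i\omega\overline{\hat k}$ is a positive mixture of $-s$ and the $E^+_\vartheta$. The Laplace transform of $g$ is a Stieltjes function. Its reciprocal is therefore a complete Bernstein function, that is, a positive mixture of $1$, $s$ and the $E^-_\mu$ (Schilling et al., 2012, Theorem 7.3). Now apply (12). The product $-s\cdot1$ cannot occur alone, since $g=k=\delta_0$ is excluded. $\square$

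That these products are Lévy exponents is an instance of a theorem of Vigon (2002) on Wiener–Hopf factors. For one exponential on each side, a related Lyapunov function is known in stochastic optimization (Ghadimi et al., 2020).

**Corollary 18.** Let $g$ and $k$ be convolutions of $n_g$ and $n_k$ exponential densities, with arbitrary rates and $n_g+n_k\ge1$. The rule is safe if and only if $n_g\le1$ and $n_k\le1$.

**Proof:** Sufficiency is Corollary 17. Here $\psi=-s\prod_j(1+s/\mu_j)\big/\prod_l(1-s/\vartheta_l)$. As $\omega$ runs over $(0,\infty)$, its argument increases from $-\pi/2$ to $(n_g+n_k-1)\pi/2$. So $\operatorname{Re}\psi$ takes negative values if $n_g+n_k\ge3$.

For $(n_g,n_k)=(2,0)$, $|\psi|$ grows like $|\omega|^3$. For $(0,2)$, the density of $k$ vanishes at $0$, and the proof of Corollary 15 applies. In each of these cases (L1) fails. $\square$

The case $(2,0)$ has $\operatorname{Re}\psi>0$ for all $\omega\ne0$. Its linear filter thus passes the counterclockwise frequency test, and yet the rule cycles robustly.

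### 5.3 Second-Order Q-learning

Consider the dynamics
$$\dot P=\mu_1(U(x)-P),\qquad\dot Q=\mu_2(P-Q),\qquad\dot x=\vartheta\big(\sigma(\lambda P+(1-\lambda)Q)-x\big),\tag{13}$$
with $\lambda\in[0,1]$. For $\lambda=0$ and $\mu_1=\mu_2$, this is the small-step form of SOQL with unbiased payoff estimates and a smooth choice map. The map from histories to initial states of (13) is linear and onto. Theorem 12 therefore yields an open set of initial states.

**Corollary 19.** The rule (13) is safe if and only if $\lambda=1$ or $\lambda\mu_1\ge\mu_2$. Otherwise the conclusion of Theorem 12 holds.

**Proof:** Corollary 18 covers $\lambda\in\{0,1\}$. For $0<\lambda<1$ put $\mu=\mu_2/\lambda$. Then
$$\frac1{\hat g}=\frac{(s+\mu_1)(s+\mu_2)}{\mu_1(\lambda s+\mu_2)}=1+\frac s{\lambda\mu_1}+\frac{(\mu_1-\mu)(\mu-\mu_2)}{\mu_1\mu_2}\,E^-_\mu,$$
and $\psi=\vartheta E^+_\vartheta/\hat g$. If $\mu_1\ge\mu$, then (12) shows that we have a Lévy pair. If $\mu_1<\mu$, then (12) shows that the jump measure is negative on $(-\infty,0)$, so (L1) fails. $\square$

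With equal step sizes, any positive weight on the second aggregate is unsafe. A second aggregate becomes safe when it is slower than the first and the first keeps weight at least $\mu_2/\mu_1$. The convergence statements of Hasanbeig and Pavel (2018) concern greedy choice under additional exploration and step-size assumptions, and Corollary 19 does not address that setting.

## 6. Conclusion

Section 3 showed that memories associated with Lévy processes converge in every finite potential game and can be mixed freely across players. Section 4 showed that each of the other memories satisfying Assumption 1 fails in some identical-interest game. Section 5 turned this into design rules: belief weights should not increase with age, and several time scales should be combined in parallel.

The classification assumes a finite mean age and a smooth choice map, so undiscounted aggregation and exactly greedy choice lie outside it. The games of Theorem 12 may have many players. Finding the smallest number of players that defeats a given memory remains open.
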